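\documentclass[a4paper,10pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\mr}{mr}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The lower tail of the minimum rank\\ of sparse random fooling-set patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  A fooling-set pattern is a square 0/1-matrix with ones on the diagonal and no two ones in opposite off-diagonal positions. Pourmoradnasseri and Theis proved in three cases that a random pattern of size~$n$ with $m=\lceil p\binom n2\rceil$ off-diagonal ones has minimum rank $\Omega(n)$, and conjectured this for all densities~$p$ and all fields.

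  In two ranges of~$p$, we find the exact exponential rate of the probability that the minimum rank is small. Over every field, the following hold.
  \begin{enumerate}[label=(\alph*),nosep]
  \item If $pn=o(\ln n/\ln\ln n)$, $k\sim\kappa n$ for a constant $0<\kappa<1/3$, and $m\ge 3k$, then the minimum rank is at most $n-k$ with probability $n^{-(1+o(1))k}$.
  \item If $p\to0$, $pn/\ln n\to\infty$, and $0<\rho<1$ is constant, then it is at most $\rho n$ with probability $(\rho+o(1))^m$.
  \item Almost all patterns for which the event in~(b) occurs have all but $o(m)$ of their ones in $\rho n$ rows, or in $\rho n$ columns.
  \end{enumerate}
  The upper bounds hold in wider ranges. They lead to a proof of the conjecture, and show that the typical minimum rank is $n-o(n)$ whenever $p\to 0$.
\end{abstract}

\section{Introduction}
Pairs $(x_1,y_1),\dots,(x_n,y_n)$ form a \textit{fooling set} of a function $f\colon X\times Y\to\{0,1\}$ if the matrix $P=(f(x_i,y_j))_{i,j}$ satisfies $P_{i,i}=1$ for all~$i$ and $P_{i,j}P_{j,i}=0$ for all $i\ne j$. Such a matrix is called a \textit{fooling-set pattern} of size~$n$. Large fooling sets certify large communication complexity, and the strength of this certificate is limited by the rank.

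To be precise, write $\sigma(M)$ for the zero-nonzero pattern of a matrix~$M$, that is, the 0/1-matrix with the same support. For a 0/1-matrix~$P$ and a field~$\FF$, put
\[
  \mr_\FF(P):=\min\{\rk M : M \text{ is a matrix over }\FF,\ \sigma(M)=P\},
  \qquad \mr(P):=\min_\FF\mr_\FF(P).
\]
Dietzfelbinger, Hromkovi\v{c} and Schnitger~\cite{DHS} showed that $\mr(P)\ge\sqrt n$ for every fooling-set pattern of size~$n$. In the worst case, this has the right order over every field~\cite{FHLT}.

Pourmoradnasseri and Theis~\cite{PT} turned to random patterns. For $0<p\le1$, let
\[
  m:=\bigl\lceil p\tbinom n2\bigr\rceil,
\]
and let $R=R(n,p)$ be uniformly distributed on the fooling-set patterns of size~$n$ with exactly $m$ off-diagonal ones. Their main theorem gives $\mr_\FF(R)=\Omega(n)$ asymptotically almost surely (a.a.s.) if $p=O(1/n)$ or if $p$ is constant. In between, for finite~$\FF$ and $pn\ge100\max(1,\ln\ln|\FF|)$, it gives $\Omega(n/\log|\FF|)$. They conjectured a linear bound for all~$p$ and~$\FF$.

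We ask for more than the typical order: \textsl{how likely is it that the minimum rank is at most a given number, and what does the pattern look like when this happens?} In what follows, $p$, the integers $k$ and~$r$, and the field~$\FF$ may all depend on~$n$. A \textit{line} is a row or a column.

\begin{theorem}\label{thm:main}
  Let $\FF$ be any field.
  \begin{enumerate}[label=(\alph*)]
  \item\label{main:a} For all $n\ge3$, $p$ and $0\le k\le n$, with an absolute implied constant,
    \[
      \Pr[\mr(R)\le n-k]\le n^{-k}(\ln n)^{O(m+n)}.
    \]
    If $pn=o(\ln n/\ln\ln n)$, $k\sim\kappa n$ for a constant $0<\kappa<1/3$, and $m\ge3k$, then
    \[
      \Pr[\mr_\FF(R)\le n-k]=n^{-(1+o(1))k}.
    \]
  \item\label{main:b} If $r\le n$, $pn\to\infty$ and $r/(pn)\to\infty$, then
    \[
      \Pr[\mr(R)\le r]\le (r/n)^m\,e^{o(m)}.
    \]
    If in addition $(n/r)^2\ln(1/p)=o(pn)$, then
    \[
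      \Pr[\mr_\FF(R)\le r]= (r/n)^m\,e^{o(m)}.
    \]
  \item\label{main:c} Assume all hypotheses of~\ref{main:b}, and condition on $\mr_\FF(R)\le r$. Then, a.a.s., some $r$ lines contain all but $o(m)$ of the ones of~$R$. If $r=\Omega(n)$, these lines can be taken to be all rows or all columns.
  \end{enumerate}
\end{theorem}

For $r=\lfloor\rho n\rfloor$ with constant $0<\rho<1$, the hypotheses of~\ref{main:b} hold when $p\to0$ and $pn/\ln n\to\infty$. The probability is then $(\rho+o(1))^m$, which is also the probability that all off-diagonal ones fall into the first~$r$ rows. On the exponential scale, the freedom to choose the field and the nonzero entries gains nothing over this event. In the range of~\ref{main:a} the main cost comes from the diagonal, and the rate is attained by $k$ disjoint directed triangles.

The conjecture of~\cite{PT} is a by-product of our estimates. Since it is stated here for $\mr$, it holds for all fields at once.

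\begin{corollary}\label{cor:typ}
  If $p\to0$, then $\mr(R)=n-o(n)$ a.a.s. Moreover, there is an absolute constant $c>0$ such that, for every $p=p(n)$, a.a.s.\ $\mr(R)\ge cn$.
\end{corollary}

We do not determine the rate for constant~$p$, in the window $\Omega(\ln n/\ln\ln n)\le pn\le O(\ln n)$, or for $\kappa\ge1/3$ in~\ref{main:a}. Neither do we determine the typical order of $n-\mr(R)$.

\medskip\noindent
Apart from~\cite{PT}, the closest earlier work concerns the minrank of random graphs, where entries on edges are allowed to vanish. The minrank of the graph underlying~$R$ is a lower bound for $\mr_\FF(R)$. For $p\ge1/n$, the bound $\Omega(n\log(1/p)/\log n)$ was proved by Golovnev, Regev and Weinstein~\cite{GRW} over fields of polynomial size, and by Alon, Balla, Gishboliner, Mond and Mousset~\cite{ABGMM} over all fields. This bound is linear only for $p\le n^{-\Omega(1)}$, and these papers do not give sharp tail estimates.

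From~\cite{PT,GRW,ABGMM} we take the idea of describing a matrix by a row basis and a column basis. As in~\cite{ABGMM}, we count the patterns of the remaining entries with the method of R\'onyai, Babai and Ganapathy~\cite{RBG}, which was applied to minimum rank in~\cite{HHMS} and extended to all fields at once by Nelson~\cite{Nelson}. In~\cite{ABGMM} those entries are expressed by Cramer's rule, which costs a factor $n^{O(1)}$ per nonzero basis entry. We first compress them by hashing, and then leave them implicitly defined by a linear system. For rows that are not too dense, this reduces the cost to a polylogarithmic factor.

\medskip\noindent
Sections \ref{sec:a}--\ref{sec:c} treat the three parts of Theorem~\ref{thm:main} in turn, and Section~\ref{sec:cor} derives the corollary. The lemma on zero patterns of polynomials is proved in the appendix.

\section{Proof of Theorem~\ref{thm:main}\ref{main:a}}\label{sec:a}
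Throughout the paper, $\mu:=m+n$, and $E(M)$ is the set of off-diagonal positions in the support of~$M$. The number of possible values of~$R$ is
\begin{equation}\label{eq:Phi}
  \Phi:=2^m\binom{\binom n2}{m}=\frac1{m!}\prod_{i=0}^{m-1}\bigl(n(n-1)-2i\bigr),
  \qquad\text{so}\qquad
  \Bigl(\frac{n(n-1)}m\Bigr)^m\le\Phi\le\frac{n^{2m}}{m!}.
\end{equation}
Similarly, given $t\ge2m$ off-diagonal positions and $m'\le m$, the number of ways to choose $m'$ of them, no two opposite, is at least
\begin{equation}\label{eq:place}
  (t-2m)^{m'}/m'!\,.
\end{equation}

We start with a version of the zero-pattern bounds of~\cite{RBG,Nelson} in which some variables are determined by the others. Let $x=(x_1,\dots,x_N)$ and $y=(y_1,\dots,y_D)$. Call a polynomial in $\ZZ[x,y]$ \textit{bi-affine} if it has total degree at most~1 in~$x$ and total degree at most~1 in~$y$. The \textit{norm} of a polynomial is the sum of the absolute values of its coefficients. A system $z=(z_1,\dots,z_D)$ of bi-affine polynomials can be written as $z=L(x)y-b(x)$ with a $D\times D$ matrix $L(x)$. A \textit{regular point} of~$z$ is a point $(\xi,\eta)\in\FF^N\times\FF^D$, over any field~$\FF$, such that $z(\xi,\eta)=0$ and $L(\xi)$ is invertible.

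\begin{lemma}\label{lem:poly}
  Let $u\ge1$ be an integer and $\lambda,H\ge1$, and suppose that $N\le u$ and $D\le\lambda u$. Let $z_1,\dots,z_D,f_1,\dots,f_q$ be bi-affine of norm at most~$H$. As $(\xi,\eta)$ ranges over the regular points of~$z$ over all fields, the vector $(f_i(\xi,\eta))_{i\le q}$ has at most
  \[
    \bigl(q+5\lambda^2u\log_2(2H)\bigr)(6\lambda)^{2u}
  \]
  different supports of size at most $\lambda u$.
\end{lemma}

The point is that the exponent is $O(u)$, although there may be $\lambda u$ variables~$y_i$.

A \textit{pivot pair} of an $n\times n$ matrix~$M$ is a pair $(I_0,J_0)$ of index sets of a row basis and of a column basis. Its \textit{tee} is $(I_0\times[n])\cup([n]\times J_0)$, a variant of the tee shapes of~\cite{PT}. We always write $J_1:=[n]\setminus J_0$. The matrix $M_{I_0\times J_0}$ is invertible, and for $I_1\subseteq[n]\setminus I_0$ we have
\begin{equation}\label{eq:schur}
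  M_{I_1\times J_1}=M_{I_1\times J_0}\,(M_{I_0\times J_0})^{-1}M_{I_0\times J_1}.
\end{equation}
The hashing in the next proof is the standard one from Bloom filters~\cite{Bloom} and group testing.

\begin{lemma}\label{lem:corner}
  Let $r,u\ge1$ be integers. Fix $I_0,J_0\subseteq[n]$ with $|I_0|=|J_0|\le r$, a set $I_1\subseteq[n]\setminus I_0$, and a subset~$T$ of the tee with $|T|\le u$. Let $\cM$ be the class of $n\times n$ matrices, over all fields, which have the pivot pair $(I_0,J_0)$ and whose support meets the tee exactly in~$T$. Consider the supports of $M_{I_1\times J_1}$ for $M\in\cM$.
  \begin{enumerate}[label=(\roman*)]
  \item\label{corner:i} If $\lambda\ge1$ and $rn\le\lambda u$, then at most $n(6\lambda)^{4u}$ of them have size at most $\lambda u$.
  \item\label{corner:ii} Let $d\ge u/r$ be an integer and $h:=\lceil\log_2(1+n/d)\rceil$. At most $n(24rdh/u)^{4u}$ of them have at most $u$ elements in total and at most $d$ in each row.
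  \end{enumerate}
\end{lemma}
\begin{proof}
  We may assume $I_0\neq\emptyset$. Let $G$ be a 0/1-matrix with row set~$J_1$ and $v$ columns, and let $\lambda\ge1$ satisfy $rv\le\lambda u$. We claim that
  \begin{equation}\label{eq:sketch}
    \text{the matrices $M_{I_1\times J_1}G$, $M\in\cM$, have at most $n(6\lambda)^{4u}$ supports of size at most $\lambda u$.}
  \end{equation}
  Put a variable $x_e$ in each position $e\in T$, and zeros in the rest of the tee. Let $A(x)$, $B(x)$, $C(x)$ be the blocks on $I_0\times J_0$, $I_0\times J_1$, $I_1\times J_0$, and let $Y$ be a $|J_0|\times v$ matrix of further variables. Apply Lemma~\ref{lem:poly}, taking for~$z$ the entries of $A(x)Y-B(x)G$, and for~$f$ those of $C(x)Y$. These are bi-affine of norm at most~$n$, and $L(x)$ is block diagonal with $v$ blocks $A(x)$. Each $M\in\cM$ gives a regular point, with $Y=A^{-1}BG$, at which $f$ takes the value $M_{I_1\times J_1}G$, by~\eqref{eq:schur}. Since $q\le nv\le n\lambda u$, the first factor in the bound of Lemma~\ref{lem:poly} is at most $6n\lambda^2u\le n(6\lambda)^{2u}$. This proves~\eqref{eq:sketch}. Part~\ref{corner:i} is the case where $G$ is the identity.

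  For~\ref{corner:ii}, let $\cS$ be the family of supports to be counted. Choose independent uniformly random maps $\varphi_1,\dots,\varphi_h\colon J_1\to[2d]$. For $S\in\cS$, let $S^+\supseteq S$ be the set of all $(i,j)\in I_1\times J_1$ such that, for every $a\in[h]$, some $(i,j')\in S$ has $\varphi_a(j')=\varphi_a(j)$. If $S$ has $d_i$ elements in row~$i$, then a position $(i,j)\notin S$ belongs to $S^+$ with probability at most
  \[
    \Bigl(\frac{d_i}{2d}\Bigr)^h\le\frac{d_i}{d}\,2^{-h}\le\frac{d_i}n.
  \]
  So $|S^+\setminus S|$ has expectation at most~$u$, and $|S^+|\le3u$ with probability at least $1/2$. Fix the maps so that $|S^+|\le3u$ for at least half of the sets $S\in\cS$.

  Let $G$ have $v=2dh$ columns, indexed by $(a,c)\in[h]\times[2d]$, with $G_{j,(a,c)}=1$ exactly if $\varphi_a(j)=c$. Given $S\in\cS$, take a matrix in~$\cM$ which realizes it, and multiply its columns in~$J_1$ by distinct indeterminates. The resulting matrix~$M$, over a larger field, still belongs to~$\cM$ and realizes~$S$. No cancellation occurs in $M_{I_1\times J_1}G$: its entry $(i,(a,c))$ is nonzero if and only if some $(i,j)\in S$ has $\varphi_a(j)=c$. Hence the support of this product has size at most $hu$, and it determines~$S^+$. Apply~\eqref{eq:sketch} with $\lambda:=2rdh/u\ge2h$. As a set of size at most $3u$ has at most $8^u$ subsets,
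  \[
    |\cS|\le 2\cdot8^u\cdot n(6\lambda)^{4u}\le n(12\lambda)^{4u}.\qedhere
  \]
\end{proof}

To make use of the diagonal, we want a pivot pair with $I_0=J_0$.

\begin{lemma}\label{lem:principal}
  From every $n\times n$ matrix~$M$ one can obtain, by replacing some off-diagonal entries with zeros, a matrix~$M'$ with $\rk M'\le\rk M$ which has a pivot pair of the form $(I_0,I_0)$.
\end{lemma}
\begin{proof}
  Choose a partition of $[n]$ which minimizes the sum of $\rk M_{S\times S}$ over its classes~$S$, and let $M'$ keep only the entries in the blocks $S\times S$. Comparison with the trivial partition gives $\rk M'\le\rk M$.

  By Edmonds' intersection theorem~\cite{Edmonds}, two matroids on~$S$ with rank functions $r_1,r_2$ have a common independent set of size $\min_{U\subseteq S}(r_1(U)+r_2(S\setminus U))$. For the row and column matroids of $M_{S\times S}$, the choice of the partition gives
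  \[
    r_1(U)+r_2(S\setminus U)\ge\rk M_{U\times U}+\rk M_{(S\setminus U)\times(S\setminus U)}\ge\rk M_{S\times S}.
  \]
  So in each block some set indexes both a row basis and a column basis. Let $I_0$ be the union of these sets.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\ref{main:a}]
  \textit{Upper bound.} Let $Z$ be the number of values~$P$ of~$R$ with $\mr(P)\le n-k$. For each of them, fix a matrix~$M$ with $\sigma(M)=P$ and $\rk M\le n-k$, and fix $M'$ and~$I_0$ as in Lemma~\ref{lem:principal}. Put $d:=\lceil\mu\ln n/n\rceil$, and let $I_1$ be the set of rows outside~$I_0$ in which $P$ has at most $d$ ones. Then $|I_1|\ge k-n/\ln n$. Since $j!\ge n^je^{-n}$ for all $j\ge0$, the set~$I_1$ has at least $n^ke^{-2n}$ permutations.

  Extend such a permutation~$\pi$ to $[n]$ by the identity. Let $M'_\pi$ arise from~$M'$ by moving column~$j$ to place $\pi(j)$, for every~$j$. Let $E_\pi$ and $E'_\pi$ be the images of $E(P)$ and $E(M')$ under $(i,j)\mapsto(i,\pi(j))$. Then $(I_0,I_0)$ is a pivot pair of $M'_\pi$, and the support of $M'_\pi$ is the disjoint union of $E'_\pi$ and the graph of~$\pi$. We encode the pair $(P,\pi)$ in two steps.

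  First, record $I_0$, $I_1$, $E_\pi$, and its subset $E'_\pi$. There are at most $4^n\binom{n^2}m2^m$ possibilities. These data determine the support of $M'_\pi$ in the tee, because the graph of~$\pi$ meets the tee exactly in the positions $(i,i)$ with $i\in I_0$.

  Second, record the support of $M'_\pi$ in $I_1\times([n]\setminus I_0)$. Lemma~\ref{lem:corner}\ref{corner:ii} applies with $r=n$ and $u=\mu$. Both $nd/\mu$ and~$h$ are $O(\ln n)$, so there are $(\ln n)^{O(\mu)}$ possibilities.

  Removing $E'_\pi$ from the second record leaves the graph of~$\pi$ on~$I_1$. So we recover~$\pi$, and then $P$ from~$E_\pi$. Therefore
  \[
    Z\,n^ke^{-2n}\le4^n\,2^m\binom{n^2}m(\ln n)^{O(\mu)}.
  \]
  By~\eqref{eq:Phi}, $\binom{n^2}m\le(en^2/m)^m\le(2e)^m\Phi$, and the upper bound follows.

  \smallskip\noindent
  \textit{Lower bound.} Assume the additional hypotheses. Choose one of the $(3k)!/(k!\,3^k)$ permutations~$\tau$ of $[3k]$ whose cycles all have length~3, and put ones at the positions $(i,\tau(i))$. Put the other $m-3k$ off-diagonal ones in the last $n-3k$ rows, no two opposite. Together with the diagonal, this is a fooling-set pattern. Fill row $i\le3k$ with $1$ in column~$i$ and $-1$ in column $\tau(i)$. The three rows of each cycle sum to zero, so the minimum rank over~$\FF$ is at most $n-k$.

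  For some constant $0<\delta<1$ and all large~$n$, we have $(n-3k)(n-1)-2m\ge\delta n^2$. By \eqref{eq:Phi} and~\eqref{eq:place},
  \[
    \Pr[\mr_\FF(R)\le n-k]
    \ge\frac{(3k)!}{k!\,3^k}\cdot\frac{(\delta n^2)^{m-3k}}{(m-3k)!}\cdot\frac{m!}{n^{2m}}
    \ge\frac{\delta^m\,((3k)!)^2}{k!\,3^k\,n^{6k}}
    \ge n^{-k}e^{-O(\mu)},
  \]
  where we used $(3k)!\ge n^{3k}e^{-n}$ and $k!\le n^k$. The two bounds match, since $\mr\le\mr_\FF$ and $\mu\ln\ln n=o(k\ln n)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}\ref{main:b}}\label{sec:b}
The upper bound comes from a counting theorem which does not need the fooling condition. For integers $1\le r\le n\le m$, let $\cP$ be the set of all $n\times n$ 0/1-matrices~$P$ with $|E(P)|=m$ and $\mr(P)\le r$. Put
\[
  K:=\frac{rn}m,\qquad \ell:=\ln K,\qquad \eps:=\ell^{-1/5},\qquad \Psi:=(eK)^m.
\]
We only consider large~$K$. Call $P\in\cP$ \textit{covered} if some set of at most $r/(1-\eps)$ lines contains all but at most $\eps m$ elements of $E(P)$.

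\begin{theorem}\label{thm:count}
  There is an absolute constant~$K_0$ such that the following holds whenever $r\le n\le m$ and $K\ge K_0$. At most $\Psi\exp(-m\ell^{1/10}/3)$ members of~$\cP$ are not covered, and, with an absolute implied constant,
  \[
    |\cP|\le\Psi\exp\bigl(O(n+\eps m\ln\ell)\bigr).
  \]
\end{theorem}

The patterns supported in $r$ given rows show that $|\cP|\ge\binom{r(n-1)}m$. Thus
\[
  |\cP|=\bigl((e+o(1))\,rn/m\bigr)^m\qquad\text{if $m/n\to\infty$ and $rn/m\to\infty$.}
\]
In this range, applying~\cite{RBG} to a rank factorization, as is done in~\cite{PT}, gives $K^{(2+o(1))m}$ over each field.

Until Theorem~\ref{thm:count} is proved, we assume its hypotheses with a sufficiently large~$K_0$, and all implied constants are absolute. Note that $\mu\le2m$ and $\ell^2\le K\le n\le m$. We count sets of positions by means of weights. If the elements~$i$ of a finite set have weights $w_i\ge0$ with sum at most~$W$, then $\sum_S\prod_{i\in S}w_i=\prod_i(1+w_i)\le e^W$. Hence, for $\theta>0$,
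\begin{equation}\label{eq:weights}
  \Bigl|\Bigl\{S:\prod_{i\in S}w_i\ge\theta\Bigr\}\Bigr|\le e^W/\theta.
\end{equation}

The first step confines nearly all the freedom of a pattern to its densest lines. Let $s:=\min(n,\lceil\ell^2r\rceil)$ and $\Lambda:=4\ell^2$. For $P\in\cP$, let $X\subseteq[n]^2$ be the union of the $s$ rows and the $s$ columns with the most ones, ties being broken by index. Then $|X|\le\Lambda rn$. The \textit{frame} of~$P$ consists of the set~$X$, the diagonal of~$P$, and the entries of~$P$ outside~$X$. The frame and $E(P)\cap X$ together determine~$P$.

\begin{lemma}\label{lem:frame}
  The members of~$\cP$ have at most $\exp(O(n+m/\ell))$ different frames.
\end{lemma}
\begin{proof}
  There are at most $8^n$ choices of~$X$ and the diagonal, which settles the case $s=n$. Otherwise, take $M$ with $\sigma(M)=P$ and $\rk M\le r$, and let $M^\circ$ arise by replacing the entries in~$X$ with zeros. Then $\rk M^\circ\le r$, and each line of~$M^\circ$ has at most $\mu/s\le2m/(\ell^2r)$ nonzero entries. So the tee of a pivot pair of~$M^\circ$ contains at most $u:=\lceil4m/\ell^2\rceil\le5m/\ell^2$ of them.

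  There are at most $4^n$ choices of the pivot pair, and at most $(2ern/u)^u\le(2K\ell^2)^u$ choices of the support of~$M^\circ$ in the tee. With $\lambda:=K\ell^2$ we have $\lambda u\ge4rn\ge\mu$. By Lemma~\ref{lem:corner}\ref{corner:i}, there are at most $n(6K\ell^2)^{4u}$ choices of the support outside the tee. Finally, $u\ln(6K\ell^2)=O(m/\ell)$.
\end{proof}

Put $\Delta:=\exp(\ell^{3/10})$ and $d:=\lceil\Delta\mu/r\rceil$. A row of~$P$ is \textit{heavy} if it has more than $d$ ones. Let $\cP_1$ be the set of those $P\in\cP$ for which at least $\eps m/2$ elements of $E(P)$ lie in heavy rows.

\begin{lemma}\label{lem:heavy}
  $|\cP_1|\le\Psi\exp\bigl(O(m\ln\ell)-m\ell^{1/10}/2\bigr)$.
\end{lemma}
\begin{proof}
  There are at most $r/\Delta\le s$ heavy rows, so they all lie in~$X$. Fix the frame and the set of heavy rows; this can be done in $e^{O(m)}$ ways. Give weight $\Delta/(\Lambda K)$ to the positions in heavy rows, and weight $1/(\Lambda K)$ to the other positions of~$X$. The total weight is at most $2m$. For $P\in\cP_1$, the product of the weights over $E(P)\cap X$ is at least $(\Lambda K)^{-m}\Delta^{\eps m/2}$. Now use~\eqref{eq:weights} and $\eps\ln\Delta=\ell^{1/10}$.
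\end{proof}

For the remaining patterns which are not covered, we will find a pivot pair whose tee misses many ones. The tool is the following form of the principal partition of a matroid.

\begin{lemma}\label{lem:basis}
  Let $v_1,\dots,v_n$ be vectors, and write $\rk(I)$ for the rank of $(v_i)_{i\in I}$. There is a set $I\subseteq[n]$ such that
  \begin{enumerate}[label=(\roman*),nosep]
  \item\label{basis:i} $\rk([n])\ge\rk(I)+(1-\eps)(n-|I|)$;
  \item\label{basis:ii} for all nonnegative weights on~$I$, some basis of $(v_i)_{i\in I}$ leaves out at least an $\eps$-fraction of the total weight.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Let $I$ minimize $\rk(I)-(1-\eps)|I|$. Comparison with $[n]$ gives~\ref{basis:i}. For~\ref{basis:ii}, order~$I$ by nondecreasing weight and choose a basis greedily in this order. Of any final segment~$S$ of the order, the basis contains exactly $\rk(I)-\rk(I\setminus S)$ elements. By the choice of~$I$, this is at most $(1-\eps)|S|$. The claim follows, because the weight function is a nonnegative combination of indicator functions of final segments.
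\end{proof}

\begin{lemma}\label{lem:uncovered}
  At most $\Psi\exp\bigl(O(m\ell^{3/10})-m\ell^{2/5}/2\bigr)$ members of $\cP\setminus\cP_1$ are not covered.
\end{lemma}
\begin{proof}
  Let $P$ be such a pattern, and take $M$ with $\sigma(M)=P$ and $\rk M\le r$. Apply Lemma~\ref{lem:basis} to the rows of~$M$ to get a set~$I$. Let $M'$ arise from~$M$ by replacing the rows outside~$I$ with zeros, and apply the lemma to the columns of~$M'$ to get a set~$J$. By~\ref{basis:i}, used twice,
  \[
    r\ge(1-\eps)(n-|I|)+\rk M'\ge(1-\eps)\bigl((n-|I|)+(n-|J|)\bigr).
  \]
  Since $P$ is not covered, $I\times J$ contains more than $\eps m$ elements of $E(P)$. Since $P\notin\cP_1$, at least $\eps m/2$ of these lie in rows which are not heavy. Call their set~$E^*$.

  Weight each row in~$I$ by the number of elements of~$E^*$ in it. By~\ref{basis:ii}, some row basis $I_0\subseteq I$ of~$M'$ misses at least $\eps|E^*|$ of them. Next, weight each column in~$J$ by the number of these missed elements in it. Some basis of the columns of~$M'$ in~$J$ misses at least $\eps^2|E^*|$ of those. Extend it, by columns outside~$J$, to a column basis~$J_0$ of~$M'$. Let $I_1$ be the set of rows in $I\setminus I_0$ which are not heavy. Then
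  \[
    |E(P)\cap(I_1\times J_1)|\ge\eps^3m/2.
  \]

  We now encode~$P$. First, record its frame and the sets $I,I_0,J_0,I_1$; there are $e^{O(m)}$ possibilities. Second, record the part of $E(P)\cap X$ outside $I_1\times J_1$, which has at most $m-\eps^3m/2$ elements. By~\eqref{eq:weights}, with weight $1/(\Lambda K)$ on every position of~$X$, the number of possibilities is at most
  \[
    e^m(\Lambda K)^{m-\eps^3m/2}\le\Psi\,\Lambda^m\exp(-m\ell^{2/5}/2).
  \]
  At this point $P$ is known outside $I_1\times J_1$. In particular, we know the support of~$M'$ in the tee of $(I_0,J_0)$.

  Third, record the support of~$P$ in $I_1\times J_1$, which is also that of~$M'$. Apply Lemma~\ref{lem:corner}\ref{corner:ii} with $u=\mu$. We have $1\le rd/\mu\le2\Delta$, and $h\le2\ell$ because $n/d\le K$. So there are at most
  \[
    n(96\Delta\ell)^{8m}=\exp\bigl(O(m\ell^{3/10})\bigr)
  \]
  possibilities. Multiplying the three bounds proves the lemma.
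\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
  The first assertion follows from Lemmas \ref{lem:heavy} and~\ref{lem:uncovered}. To count the covered patterns, fix the frame and the covering lines, in one of $\exp(O(n+m/\ell))$ ways. Give weight $1/K$ to the positions of~$X$ on the covering lines, and weight $1/(K\Lambda\ell)$ to the other positions of~$X$. The total weight is at most $m/(1-\eps)+m/\ell$, and the product over $E(P)\cap X$ is at least $K^{-m}(\Lambda\ell)^{-\eps m}$. By~\eqref{eq:weights}, there are at most $\Psi\exp(O(\eps m\ln\ell))$ possibilities for $E(P)\cap X$.
\end{proof}

For the lower bound we must realize the diagonal with small rank and few ones. We use Kronecker powers, a device already applied to fooling sets in~\cite{DHS}.

\begin{lemma}\label{lem:gadget}
  For all integers $n',j\ge1$, over every field, there is a matrix of rank at most $n'(2/3)^j+2^j$ whose pattern is a fooling-set pattern of size~$n'$ with at most $2^j$ ones in each row.
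\end{lemma}
\begin{proof}
  The matrix
  \[
    \begin{pmatrix}1&-1&0\\0&1&-1\\-1&0&1\end{pmatrix}
  \]
  has rank~2 and a fooling-set pattern. Its $j$th Kronecker power has size $3^j$, rank $2^j$, and $2^j$ nonzero entries in each row. The power has a fooling-set pattern as well: two distinct indices differ in some coordinate, and that coordinate makes one of the two opposite entries vanish. Take the direct sum of $\lceil n'/3^j\rceil$ copies and pass to a principal submatrix of size~$n'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\ref{main:b}]
  \textit{Upper bound.} The hypotheses give $p\to0$, $n=o(m)$ and $K\to\infty$. By Theorem~\ref{thm:count}, $|\cP|\le\Psi e^{o(m)}$. By~\eqref{eq:Phi} and Stirling's formula, $\Phi=(en^2/m)^me^{o(m)}$. Hence
  \begin{equation}\label{eq:ratio}
    \Psi/\Phi=(r/n)^me^{o(m)},
  \end{equation}
  which proves the upper bound.

  \smallskip\noindent
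  \textit{Lower bound.} By the additional hypothesis, $\omega:=pn(r/n)^2/\ln(1/p)$ tends to infinity. Choose $j$ with $\sqrt\omega\,(n/r)^2\le2^j<2\sqrt\omega\,(n/r)^2$. Then $2^j\ln(1/p)=o(pn)$, and in particular $2^j=o(r)$. Also $(2/3)^j\le2^{-j/2}=o(r/n)$. Therefore
  \[
    r':=r-\lceil n(2/3)^j+2^j\rceil=(1-o(1))\,r.
  \]
  Put the pattern of Lemma~\ref{lem:gadget}, with $n'=n-r'$, on the last $n-r'$ rows and columns, and zeros in the rest of these rows. This uses $m_0\le2^jn$ off-diagonal ones, so $m_0\ln(1/p)=o(m)$ and $m_0=o(m)$. Complete the diagonal, and put the other $m-m_0$ off-diagonal ones in the first $r'$ rows, no two opposite. Every such choice gives a fooling-set pattern of minimum rank at most~$r$ over~$\FF$. By \eqref{eq:Phi} and~\eqref{eq:place},
  \[
    \Pr[\mr_\FF(R)\le r]
    \ge\frac{(r'(n-1)-2m)^{m-m_0}}{(m-m_0)!}\cdot\frac{m!}{n^{2m}}
    \ge\Bigl(\frac{r'(n-1)-2m}{n^2}\Bigr)^{m}\Bigl(\frac{m-m_0}{n^2}\Bigr)^{m_0}.
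  \]
  The first factor on the right is $(r/n)^me^{-o(m)}$, since $m=o(rn)$. The second one is $\exp(-O(m_0\ln(1/p)))=e^{-o(m)}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}\ref{main:c}}\label{sec:c}
We keep the notation $K,\ell,\eps,\Psi$ of the previous section.

\begin{proof}[Proof of Theorem~\ref{thm:main}\ref{main:c}]
  By part~\ref{main:b} and~\eqref{eq:ratio}, the conditioned pattern is uniformly distributed on a subset of~$\cP$ of size $\Psi e^{o(m)}$. By Theorem~\ref{thm:count}, it is a.a.s.\ covered. In a covered pattern, assign each off-diagonal one on the covering lines to one of those lines containing it. Keep the $r$ lines which receive the most, adding arbitrary lines if there are fewer than~$r$. This loses at most an $\eps$-fraction of the assigned ones. So we have exactly $r$ lines which miss at most $2\eps m$ off-diagonal ones. As $n=o(m)$, the first assertion follows.

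  Now let $r=\Omega(n)$, and fix $\gamma>0$. Fix $a$ rows and $b$ columns with $a+b=r$ and $a\ge b$; the case $a<b$ is symmetric. Divide the positions into three regions: the $a$ rows, the $b(n-a)$ further positions in the $b$ columns, and the rest. Give their positions the weights $1/K$, $w/K$ and $\eps/K$, respectively, where $w:=1+r/(2n)$. Since $a\ge r/2$, we have $w(n-a)\le n$. So the total weight is at most $(rn+\eps n^2)/K=m+o(m)$.

  Suppose that $E(P)$ has at least $\gamma m$ elements in the second region and at most $2\eps m$ in the third. Then the product of its weights is at least $K^{-m}w^{\gamma m}\eps^{2\eps m}$. By~\eqref{eq:weights}, there are at most $\Psi e^{o(m)}w^{-\gamma m}$ such fooling-set patterns, even after summing over the at most $4^n$ choices of lines. Since $w$ is bounded away from~1, their conditional probability tends to~0. Thus, a.a.s., all but $(\gamma+2\eps)m$ of the off-diagonal ones lie in $r$ rows or in $r$ columns. As $\gamma>0$ was arbitrary, this proves the second assertion.
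\end{proof}

\section{Proof of Corollary~\ref{cor:typ}}\label{sec:cor}
Let $p\to0$, and fix $0<\rho<1$. Every sequence of values of~$n$ has a subsequence along which $pn$ is bounded or tends to infinity. Along it, $\Pr[\mr(R)\le\rho n]\to0$, by the upper bound in Theorem~\ref{thm:main}\ref{main:a} or~\ref{main:b}, respectively. This proves the first assertion.

For the second, let $n$ be large and distinguish three cases. If $m<n$, then Theorem~\ref{thm:main}\ref{main:a} gives $\Pr[\mr(R)\le n/2]\le n^{-n/2}(\ln n)^{O(n)}=o(1)$.

Next, by Theorem~\ref{thm:count} there is an absolute constant $C_0\ge1$ such that $|\cP|\le(C_0K)^m$ whenever $m\ge n$ and $K\ge K_0$. Take $r:=\lfloor n/(4C_0)\rfloor$ and $c_1:=1/(8C_0K_0)$. If $n\le m\le c_1n^2$, then $K\ge K_0$, and~\eqref{eq:Phi} gives
\[
  \Pr[\mr(R)\le r]\le\bigl(C_0r/(n-1)\bigr)^m\le2^{-n}.
\]

Finally, let $m>c_1n^2$, so that $\Phi\ge2^{c_1n^2}$. Take $r:=\lfloor c_2n\rfloor$ for a small constant $c_2>0$. Choose a pivot pair and the support in its tee, and apply Lemma~\ref{lem:corner}\ref{corner:i} with $u=2rn$ and $\lambda=n/r$. This shows that at most
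\[
  4^n\,2^{2rn}\,n\,(6n/r)^{8rn}
\]
patterns~$P$ have $\mr(P)\le r$. If $c_2$ is small enough in terms of~$c_1$, this number is at most $2^{c_1n^2/2}$. So $c:=\min(1/(4C_0),c_2)$ works in all three cases.\qed

\begin{thebibliography}{10}
\bibitem{ABGMM} N.~Alon, I.~Balla, L.~Gishboliner, A.~Mond, and F.~Mousset. The minrank of random graphs over arbitrary fields. \textit{Israel J. Math.} 235 (2020), 63--77. arXiv:1809.01873.

\bibitem{Bloom} B.~H. Bloom. Space/time trade-offs in hash coding with allowable errors. \textit{Comm. ACM} 13 (1970), 422--426.

\bibitem{DHS} M.~Dietzfelbinger, J.~Hromkovi\v{c}, and G.~Schnitger. A comparison of two lower-bound methods for communication complexity. \textit{Theoret. Comput. Sci.} 168 (1996), 39--51.

\bibitem{Edmonds} J.~Edmonds. Submodular functions, matroids, and certain polyhedra. In \textit{Combinatorial Structures and their Applications}, Gordon and Breach, 1970, 69--87.

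\bibitem{FHLT} M.~Friesen, A.~Hamed, T.~Lee, and D.~O. Theis. Fooling-sets and rank. \textit{European J. Combin.} 48 (2015), 143--153.

\bibitem{GRW} A.~Golovnev, O.~Regev, and O.~Weinstein. The minrank of random graphs. In \textit{Proc. APPROX/RANDOM 2017}, 46:1--46:13. arXiv:1607.04842.

\bibitem{HHMS} H.~T. Hall, L.~Hogben, R.~Martin, and B.~Shader. Expected values of parameters associated with the minimum rank of a graph. \textit{Linear Algebra Appl.} 433 (2010), 101--117.

\bibitem{Nelson} P.~Nelson. Almost all matroids are nonrepresentable. \textit{Bull. London Math. Soc.} 50 (2018), 245--248. arXiv:1605.04288.

\bibitem{PT} M.~Pourmoradnasseri and D.~O. Theis. The (minimum) rank of typical fooling-set matrices. arXiv:1608.07038, 2016.

\bibitem{RBG} L.~R\'onyai, L.~Babai, and M.~K. Ganapathy. On the number of zero-patterns of a sequence of polynomials. \textit{J. Amer. Math. Soc.} 14 (2001), 717--735.
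\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:poly}}
The products $g_S$ below are those of~\cite{RBG}, and the use of subset sums in place of linear independence is due to Nelson~\cite{Nelson}. The additional step is to multiply them by all monomials of bounded degree in the equations~$z_i$. This cancels most of the contribution of the variables~$y$ to the dimension count.

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
  Put $t:=\lfloor\lambda u\rfloor$ and $a:=\lceil\lambda^2u\rceil\le2\lambda^2u$. Let $\cS$ be the family of supports to be counted, which we may assume to be nonempty. For $S\in\cS$, let $g_S:=\prod_{i\in S}f_i$. Consider the indexed family of polynomials
  \[
    g_S\,z^\alpha=g_S\,z_1^{\alpha_1}\cdots z_D^{\alpha_D},
    \qquad S\in\cS,\quad\alpha\in\ZZ_{\ge0}^D,\quad|\alpha|:=\alpha_1+\dots+\alpha_D\le a.
  \]
  It has $Q:=|\cS|\binom{D+a}D\le2^{q+D+a}$ members.

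  We claim that its $2^Q$ subset sums are distinct. Otherwise there is a nontrivial relation
  \[
    \sum_{S',\alpha'}c_{S',\alpha'}\,g_{S'}\,z^{\alpha'}=0,\qquad c_{S',\alpha'}\in\{0,1,-1\}.
  \]
  Among the exponents which occur with a nonzero coefficient, choose $\alpha$ with $|\alpha|$ minimal. Then choose an inclusion-minimal $S$ with $c_{S,\alpha}\ne0$, and a regular point $(\xi,\eta)$, over a field~$\FF$, at which $f$ has support~$S$. Read the relation over~$\FF$. The matrix $L(x)$ is invertible over $\FF(x)$, because $L(\xi)$ is invertible. So we may substitute $y=L(x)^{-1}(b(x)+\zeta)$, with new variables $\zeta_1,\dots,\zeta_D$. This turns $z_i$ into~$\zeta_i$. By the minimality of $|\alpha|$, taking the coefficient of $\zeta^\alpha$ gives
  \[
    \sum_{S'}c_{S',\alpha}\,g_{S'}\bigl(x,L(x)^{-1}b(x)\bigr)=0.
  \]
  All denominators here are powers of $\det L(x)$. We may therefore put $x=\xi$, and we obtain $\sum_{S'}c_{S',\alpha}\,g_{S'}(\xi,\eta)=0$. But $g_{S'}(\xi,\eta)\ne0$ if and only if $S'\subseteq S$. By the choice of~$S$, the sum has exactly one nonzero term. This contradiction proves the claim.

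  Each subset sum has degree at most $a+t$ in~$x$ and at most $a+t$ in~$y$. It is thus an integer combination of
  \[
    V:=\binom{N+a+t}N\binom{D+a+t}D
  \]
  fixed monomials. The norm is submultiplicative, so its coefficients have absolute value at most $QH^{a+t}$. Hence $2^Q\le(3QH^{a+t})^V$, and
  \[
    Q\le V\bigl(2+q+D+a+(a+t)\log_2H\bigr)\le V\bigl(q+5\lambda^2u\log_2(2H)\bigr).
  \]
  It remains to divide by $\binom{D+a}D$. Since $N\le u$, $u+a+t\le4\lambda^2u$ and $tD\le au$, we have
  \[
    \frac{V}{\binom{D+a}D}
    =\binom{N+a+t}N\prod_{i=1}^D\Bigl(1+\frac t{a+i}\Bigr)
    \le\binom{u+a+t}u e^{tD/a}
    \le(4e\lambda^2)^ue^u\le(6\lambda)^{2u}.\qedhere
  \]
\end{proof}
\end{document}
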